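# The cost of evidence in relational Bayesian networks with regular causal independence functions

Claude

*Autonomous unpublished manuscript*

**Keywords:** Relational Bayesian networks; Causal independence; Counting hierarchy; Probabilistic inference

## Abstract

We ask which combination functions make it expensive to condition on evidence in a relational Bayesian network. We answer the question for every fixed finite library of *regular causal independence functions*, not all constant. This class contains noisy-or, noisy threshold, noisy-xor, logistic aggregation, and every function in which the active causes drive a rational finite Markov chain. Suppose that the domain is listed, arity is bounded, and combination functions are nested to a fixed level $k\ge1$. Computing a marginal probability to $b$ binary places, with $b$ in unary, is then polynomial-time Turing equivalent to PP, for every library and every $k$. Conditional probabilities obey a trichotomy: they are equivalent to level $1$, level $2$, or level $k+1$ of the counting hierarchy. The level is $k+1$ if, for some nonconstant function in the library, a fixed number of active causes settles the effect. Otherwise it is $2$ if some function takes uncertain values arbitrarily close to certainty on $0/1$ arguments, and $1$ if none does. For marginals, and for the last case, we determine the complexity class up to many-one reductions.

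## 1. Introduction

Jaeger's relational Bayesian networks (RBNs) use combination functions to merge the influences of many objects on one random variable [8,9]. Mauá and Cozman [14] showed that these functions largely determine the complexity of inference. For example, when maximization is nested to level $k$, the domain is listed and arity is bounded, inference is $\mathsf{PP}^{\Sigma_k^p}$-complete. Nested means and thresholds reach every level of the counting hierarchy.

Evidence is not a parameter of their classification. Their membership proofs remove it by turning a comparison with a conditional probability into a linear inequality between marginals. That step is exact, but it shrinks the distance to the threshold by a factor equal to the probability of the evidence. A combination expression can have exponentially many arguments, so this factor can be doubly exponentially small. Hence the leading digits of a conditional probability might be much harder to find than those of a marginal. For which combination functions does this happen, and by how much?

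We settle this for a large class of causal independence functions [7,22]. Such a function activates each cause independently, and then produces the effect with a probability $f(s)$ that depends on the number $s$ of active causes. We require a regularity condition on $f$, which holds for all rational finite-state models and for the logistic function. There are three types. A nonconstant $f$ is *forcing* if it is eventually equal to $0$ or eventually equal to $1$. It is *fading* if it is not forcing, but has values in $(0,1)$ arbitrarily close to $0$ or $1$. All remaining functions are *separated*. Table 1 gives the results.

**Table 1.** Complexity of inference with precision $2^{-b}$ ($b$ in unary), for a listed domain, bounded arity, nesting level $k\ge1$, and a fixed finite library of regular functions, not all constant. The class $\mathsf H^m_k$ has $k$ layers of NP oracles and counting modulo the period $m$ of the library. We have $\mathsf{PP}^{\mathsf H^1_k}=\mathsf{PP}^{\Sigma^p_k}$, and always $\mathsf{PP}^{\mathsf H^m_k}\subseteq\mathsf P^{\mathsf{PP}}$.

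| Library | Example | No evidence | With evidence |
|---|---|---|---|
| all separated | noisy-xor | $\mathsf{PP}^{\mathsf H^m_k}$-complete | $\mathsf{PP}^{\mathsf H^m_k}$-complete |
| some fading, none forcing | logistic | $\mathsf{PP}^{\mathsf H^m_k}$-complete | $\mathsf C_2\mathsf P$-hard, in $\mathsf P^{\mathsf C_2\mathsf P}$ |
| some forcing | noisy threshold | $\mathsf{PP}^{\mathsf H^m_k}$-complete | $\mathsf C_{k+1}\mathsf P$-hard, in $\mathsf P^{\mathsf C_{k+1}\mathsf P}$ |

Small modeling choices move a function between the rows. With evidence, noisy-or is at level $k+1$, and adding a leak does not change this. Multiplying each of its arguments by $0.99$ brings it to level $2$, whatever the fixed nesting level. Multiplying its output by $0.99$ brings it to level $1$. Without evidence, all four variants have the complexity of maximization.

Evidence is known to matter in other settings. Dagum and Luby showed that it makes coarse approximation NP-hard in Bayesian networks, and that extreme probabilities are central to the difficulty [3,4]. At the precision considered here, however, Bayesian networks are PP-complete with or without evidence. Van den Broeck and Davis showed that evidence on binary relations destroys the tractability of lifted inference [20]. Cozman and Mauá classified networks specified by logical languages [2], and Jaeger proved lower bounds in terms of the domain size [10]. Ravanbakhsh and Greiner studied a hierarchy of inference problems given by nested sums, products, minima and maxima [16]. None of these works classifies combination functions by the cost of conditioning. Our proofs borrow Nisan's generator [15], Toda's theorem and its modular extension [6,17], and Torán's method of guessing exact counts [18].

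Section 2 defines the networks and the class of functions, and Section 3 collects tools from complexity theory. Section 4 proves the entries of Table 1. Section 5 restates them for the problem of computing digits, and Section 6 concludes.

## 2. Relational Bayesian networks

### 2.1. Definition and semantics

We use the language of [14]. A *probability formula* is one of the following:

- a rational number in $[0,1]$;
- an atom;
- a convex combination $\mathrm{ite}(F_1,F_2,F_3)=F_1F_2+(1-F_1)F_3$;
- a combination expression $\mathsf{comb}\{F_1,\dots,F_l\mid \mathbf Y;\alpha\}$, where $\alpha$ is an equality constraint.

The last of these applies a combination function to the multiset of values that $F_1,\dots,F_l$ take as $\mathbf Y$ ranges over the tuples satisfying $\alpha$. Formulas are stored as syntax trees. The *nesting level* of a formula is the largest number of combination expressions on a branch. Products, complements and Boolean formulas can be written with $\mathrm{ite}$, so they do not raise the level. We write $[\varphi]$ for the truth value of $\varphi$.

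An RBN is an acyclic graph of relation symbols in which each symbol $r$ has a formula $F_r$ over its parents. Over a finite domain, it gives an interpretation $\mu$ the probability

$$\mathbb P(\mu)=\prod_r\ \prod_{a\in r^\mu}F_r^\mu(a)\prod_{a\notin r^\mu}\bigl(1-F_r^\mu(a)\bigr).$$

### 2.2. Causal independence functions

**Definition 1.** A *response* is a function $f:\mathbb N\to[0,1]$. Its *causal independence function* is

$$\mathsf{comb}_f\{q_1,\dots,q_N\}=\mathbb E f(S),\qquad S=B_1+\dots+B_N,$$

where the $B_y$ are independent bits with $\Pr[B_y=1]=q_y$.

These are exactly the combination functions that are affine in each argument and ignore arguments equal to $0$. They are $1$-Lipschitz in each argument, and $1-\mathsf{comb}_f=\mathsf{comb}_{1-f}$.

A *floating-point number* is a number $i\cdot2^j$, with the integers $i\ge0$ and $j$ written in binary.

**Definition 2.** A response $f$ is *regular* if the following hold.

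- **(R1)** Given $s$ in binary and $b$ in unary, floating-point values of $f(s)$ and $1-f(s)$ with relative error $2^{-b}$ can be computed in polynomial time.
- **(R2)** There are an integer $p\ge1$ and $\theta\in(0,1)$ such that, on each residue class modulo $p$, each of $f$ and $1-f$ is either eventually zero or of the form $\lambda^s(P(s)+O(\theta^s))$. Here $\lambda\in(0,1]$ and $P$ is a nonzero polynomial. Both may depend on the class and on the choice of $f$ or $1-f$. The number $\lambda$ and the coefficients of $P$ are polynomial-time computable reals.

Suppose that each active cause advances a rational finite Markov chain by one step, and that the final state determines a rational probability for the effect. The resulting response is regular. Condition (R1) follows by repeated squaring of a nonnegative matrix in floating point. For (R2), both $f$ and $1-f$ are $\mathbb Q_+$-rational sequences. By the theorem of Berstel and Soittola [1, Chapter 8], such a sequence splits into residue classes on each of which it is eventually zero or has a unique characteristic root of largest modulus, which is positive.

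A regular response is bounded, so $P$ is constant whenever $\lambda=1$. After enlarging $\theta$, we therefore have

$$f(s)=g(s)+O(\theta^s)\tag{1}$$

for a unique periodic sequence $g$. We call the least period of $g$ the *period* of $f$.

**Definition 3.** A regular response is *forcing* if it is nonconstant and one of $f$ and $1-f$ is eventually zero. It is *fading* if it is not forcing and has values in $(0,1)$ arbitrarily close to $0$ or to $1$. Otherwise it is *separated*.

**Example 4.** The following responses are regular. Noisy-xor has period $2$, and the others have period $1$.

| Function | Response | Type |
|---|---|---|
| noisy-or | $0,1,1,\dots$ | forcing |
| leaky noisy-or | $0.01,1,1,\dots$ | forcing |
| noisy threshold | $[s\ge t]$, with $t\ge1$ | forcing |
| noisy-or with arguments scaled by $0.99$ | $1-0.01^s$ | fading |
| logistic, as in [11] | $1/(1+2^{t-s})$ | fading |
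| inhibited noisy-or | $0,0.99,0.99,\dots$ | separated |
| noisy-xor | $0,1,0,1,\dots$ | separated |

Maximization and mean are not causal independence functions. □

## 3. The complexity of counting

The counting hierarchy is given by $\mathsf C_0\mathsf P=\mathsf P$ and $\mathsf C_{j+1}\mathsf P=\mathsf{PP}^{\mathsf C_j\mathsf P}$ [18,21]. By a *machine* we mean a clocked nondeterministic polynomial-time Turing machine, possibly with an oracle $K$. The class $\mathsf{GapP}^K$ consists of the differences of $\#\mathsf P^K$ functions. It is closed under subtraction, exponential sums and polynomial products [5], and it lies in $\mathsf{FP}^{\mathsf{PP}^K}$. A language in $\mathsf{Mod}_m\mathsf P^K$ asks whether a $\#\mathsf P^K$ function is nonzero modulo $m$.

Let $\mathsf H^m_0=\mathsf P$, and let $\mathsf H^m_{j+1}$ be polynomial time with oracles in $\mathsf{NP}^{\mathsf H^m_j}$ and $\mathsf{Mod}_m\mathsf P^{\mathsf H^m_j}$. The second oracle is trivial for $m=1$, so $\mathsf H^1_k=\mathsf P^{\Sigma^p_k}$.

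We use three published results. The proofs of the first two relativize.

- **(F1)** [6,17] For every $K$ and fixed $m$, both $\mathsf{PP}^{\mathsf{NP}^K}$ and $\mathsf{PP}^{\mathsf{Mod}_m\mathsf P^K}$ lie in $\mathsf P^{\mathsf{PP}^K}$. Hence placing finitely many NP and modular layers on $K$ does not enlarge $\mathsf{FP}^{\mathsf{PP}^K}$. In particular, $\mathsf{PP}^{\mathsf H^m_k}\subseteq\mathsf P^{\mathsf{PP}}$.
- **(F2)** [13] For a randomized polynomial-time algorithm with oracle $K$, some language in $\Sigma_2^K$ contains all inputs accepted with probability at least $3/5$, and none accepted with probability at most $2/5$.
- **(F3)** [15] Given $N,t,W$ and $\varepsilon>0$, a seed of length polynomial in $t+\log(NW/\varepsilon)$ can be expanded into $N$ blocks of $t$ bits with two properties. Each block is computable from the seed and its index in time polynomial in the seed length. For any branching program of width $W$ that reads the blocks once and in order, the law of the final state is within total variation $\varepsilon$ of its law under independent uniform blocks.

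We also need two notions of approximation. A *$K$-sampler* for a function $q(x)\in[0,1]$ is a randomized polynomial-time algorithm with oracle $K$ that, on input $(x,1^b)$, outputs $1$ with probability within $2^{-b}$ of $q(x)$. A function $v(x)\ge0$ is *$K$-computable* if an $\mathsf{FP}^K$ algorithm, on input $(x,1^b)$, returns a floating-point value of $v(x)$ with *relative* error $2^{-b}$. Such an algorithm recognizes zero exactly.

**Lemma 5.**

1. *A function with a $K$-sampler can be computed with additive error $2^{-b}$ in $\mathsf{FP}^{\mathsf{PP}^K}$.*
2. *Polynomially many additions, multiplications and divisions preserve $K$-computability.*
3. *If $v(x,y)$ is $K$-computable and $y$ ranges over strings of polynomial length, then $\sum_yv(x,y)$ and $\prod_yv(x,y)$ are $\mathsf{PP}^K$-computable.*

**Proof.** For (1), count the accepting coin sequences. For (2), each operation on nonnegative numbers loses $O(1)$ bits of relative precision and adds $O(1)$ bits to the exponent.

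For (3), let $N$ be the number of strings $y$, and approximate all terms to $b+\log N+O(1)$ bits. For the sum, find the largest term by binary search with an $\mathsf{NP}^K$ oracle. If it is nonzero, divide all terms by it, round them to fixed point, and add them with a $\#\mathsf P^K$ query. For the product, first test for a zero factor. If there is none, add the rounded logarithms with a $\mathsf{GapP}^K$ query and exponentiate. □

## 4. Inferential complexity of relational Bayesian networks

We study the decision problem of [14] at a prescribed precision.

> **Input:** An RBN, a domain, a ground atom $Q$, a conjunction $E$ of ground atoms, a rational $\gamma\in[0,1]$, and an integer $b$ in unary.
>
> **Promise:** $\mathbb P(E)>0$ and $|\mathbb P(Q\mid E)-\gamma|\ge2^{-b}$.
>
> **Decision:** Is $\mathbb P(Q\mid E)\ge\gamma$?

We call this problem *inference*. It belongs to a class if some language in the class agrees with it on all inputs that satisfy the promise. Hardness refers to many-one reductions that produce only such inputs. Two assumptions are in force throughout.

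**Assumption 6.** The domain is given as a list. Arities are at most a fixed constant, which is at least $2$. Nesting levels are at most a fixed $k\ge1$.

**Assumption 7.** The combination functions are the $\mathsf{comb}_f$ with $f$ in a fixed finite *library* of regular responses, not all constant. The least common multiple of their periods is $m$.

The value of a formula depends on the network, the domain, an interpretation and an assignment to the free variables. All of these have polynomial size. We treat them as inputs to our algorithms and omit them from the notation. The arguments $q_y$ of a combination expression are indexed by the $N\ge2$ strings $y$ of some polynomial length, with $q_y=0$ if $y$ encodes no argument.

Every formula is a tree of convex combinations whose *leaves* are numbers, atoms and combination expressions. Replace each leaf by an independent bit whose mean is the value of the leaf, and read $\mathrm{ite}$ as if-then-else. The value of the formula is the probability that the tree outputs $1$. We call this the *coin reading* of the formula.

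### 4.1. Representing computations

All our reductions use the domain $\{0,1\}$ and a unary relation $\mathsf{bit}$, intended to hold of $1$ only. Under this interpretation a tuple of bound variables ranges over binary strings $w$, and the atoms of $\mathsf{bit}$ read its digits. We use only trivial equality constraints. Since zeros are ignored, we can add $t$ arguments equal to $1$ to a combination expression by listing the formula $[w=0\cdots0]$ exactly $t$ times.

**Definition 8.** A machine is *represented at level $j$* if the following hold.

1. Its paths on input $x$ correspond bijectively to a set $T_x$ of *transcripts*. These are strings $z$ of a length $\ell$ that depends polynomially on $|x|$. The first bit $z_1$ records acceptance.
2. From $|x|$ and $b$ in unary, one can build in polynomial time formulas $U(x,z)$ and $C$ of level at most $j$, where $C$ has a positive value independent of $x$ and $z$, and
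$$\bigl|U(x,z)/C-[z\in T_x]\bigr|\le2^{-b}.$$

The representation is *unscaled* if $C=1$. The bits of $x$ and $z$ are placeholders for $0/1$-valued formulas of level $0$.

By the Cook–Levin construction, a machine without oracle has an unscaled representation at level $0$, with no error.

**Lemma 9.** *If every machine with an oracle in a class $\mathcal K$ is represented at level $k$, then inference is $\mathsf{PP}^{\mathcal K}$-hard, even with a single atom of evidence. If the representations are unscaled, no evidence is needed.*

**Proof.** Take a machine with $2^n$ paths, of which $A$ accept, such that $x$ is in the language exactly when $A\ge2^{n-1}$. Build $U$ with error $2^{-\ell-4}$. Introduce propositions $z_1,\dots,z_\ell$ and the relation $\mathsf{bit}$, all with formula $1/2$. Add a relation $o$ with

$$F_o(Y,Y')=\mathsf{bit}(Y)\,(1-\mathsf{bit}(Y'))\,U(x,z).$$

The atom $o(1,0)$ can hold only when $\mathsf{bit}$ has its intended interpretation. Hence $\mathbb P(z,o(1,0))=2^{-\ell-2}U(x,z)$.

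The sum of $U/C$ over all $z$ is within $1/16$ of $2^n$, and its sum over the $z$ with $z_1=1$ is within $1/16$ of $A$. So $\mathbb P(z_1\mid o(1,0))$ is within $2^{-n-2}$ of $A/2^n$. Take $\gamma=1/2-2^{-n-1}$ and precision $n+2$.

If $C=1$, replace $U$ by $z_1U$ and query $o(1,0)$ without evidence. Take $\gamma=2^{-\ell-2}(2^{n-1}-1/2)$ and precision $\ell+4$. □

### 4.2. RBNs without evidence

A combination expression describes an experiment with exponentially many independent coins. The experiment needs little memory, so polynomially many coins can imitate it.

**Lemma 10.** *Fix $p$ and $i$, and suppose that $q_y$ has a $K$-sampler. Given $T$ and $b$ in unary and indices $y_1,\dots,y_i$, the tuple*

$$\bigl(\min(S,T),\ S\bmod p,\ B_{y_1},\dots,B_{y_i}\bigr)$$

*can be sampled within total variation $2^{-b}$ in polynomial time with oracles in $\mathsf{NP}^K$ and $\mathsf{Mod}_p\mathsf P^K$.*

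**Proof.** Generate each $B_y$ by running the sampler with error $2^{-b-1}/N$ on its own block of coins. A branching program of width $(T+1)p2^i$ computes the tuple by reading the blocks in order. Replace the blocks by those of (F3), with $\varepsilon=2^{-b-1}$.

Once the seed is drawn, $y\mapsto B_y$ is a $\mathsf P^K$ predicate. For each $s\le T$, one $\mathsf{NP}^K$ query decides whether $s$ distinct indices have $B_y=1$. Modular queries on $S,S+1,\dots,S+p-1$ give $S\bmod p$. □

**Lemma 11.** *For each fixed $j$, the values of formulas of level at most $j$ have a sampler with an oracle in $\mathsf H^m_j$.*

**Proof.** We use induction on $j$. By the coin reading, it suffices to sample each leaf. For a combination expression, apply Lemma 10 with $p=m$ and $T=O(b)$. Output $1$ with probability $f(S)$ if $S<T$, and with probability $g(S)$ otherwise. By (1), this adds an error of $O(\theta^T)$. □

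**Theorem 12.** *Under Assumptions 6 and 7, inference without evidence is $\mathsf{PP}^{\mathsf H^m_k}$-complete.*

**Proof.** For membership, sample the ground atoms in topological order using Lemma 11, and accept with probability $(1+[Q]-\gamma)/2$. With total error below $2^{-b-1}$, the acceptance probability lies on the correct side of $1/2$.

For hardness, we show by induction on $j$ that every machine with an oracle in $\mathsf H^m_j$ has an unscaled representation at level $j$. Lemma 9 then applies. We need three constructions.

*Sharpening.* Fix a real $a$ and $\delta>0$. Given a formula $F$, we want a formula within $2^{-b}$ of $1$ if $|F-a|\le\delta$, and within $2^{-b}$ of $0$ if $|F-a|\ge3\delta$. In the coin reading, a decision tree on a constant number of copies of $F$ achieves error $1/6$, by testing their average. We then amplify in the manner of [19], iterating

$$G\mapsto\mathrm{ite}\bigl(G,\mathrm{ite}(G,1,G),\mathrm{ite}(G,G,0)\bigr)=3G^2-2G^3.$$

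A round turns an error $e$ into at most $3e^2$, so $\lceil\log_2b\rceil$ rounds suffice. The size grows by a factor polynomial in $b$, and the level is unchanged.

Now let $G(w)$ be a $0/1$-valued formula, and let $S=\sum_wG(w)$.

*Testing $S>0$.* Choose a nonconstant $f$ in the library, and let $\bar g$ be the average of $g$ over a period. Some $s_0$ has $f(s_0)\ne\bar g$. Apply $\mathsf{comb}_f$ to $s_0$ ones and $T$ copies of each $G(w)/2$. The value is $\mathbb Ef(s_0+\mathrm{Bin}(TS,1/2))$. It equals $f(s_0)$ if $S=0$. It tends to $\bar g$ as $TS\to\infty$, by (1) and because a binomial variable equidistributes modulo the period. So a large constant $T$ separates the two cases by a constant, and we can sharpen.

*Testing $m\mid S$.* Let $f$ have period $m_f$, and let $T$ be a large constant multiple of $m_f$. Applying $\mathsf{comb}_f$ to $T+i$ ones and the $G(w)$ gives $f(S+T+i)$, which is as close as we wish to $g(S+i)$. As $g$ has finitely many values, sharpening tests whether $g(S+i)=g(i)$. This holds for all $i<m_f$ exactly when $m_f\mid S$, because $m_f$ is the least period. Multiply these tests over all $i$ and all $f$ in the library.

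Each of the two tests costs one level. By the Lipschitz property, both remain valid if $G$ is only within $2^{-|w|-c_0}$ of a $0/1$-valued function, for a suitable constant $c_0$.

Consider now a machine with an oracle in $\mathsf H^m_j$, where $j\ge1$. We may assume that the number and the length of its queries depend only on $|x|$. We may also assume that each query asks whether the number of accepting paths of a machine with an oracle in $\mathsf H^m_{j-1}$ is positive, or whether it is divisible by $m$. Let $U'$ represent the latter machine. The tests above, applied to $G(w)=w_1U'(\text{query},w)$, approximate the correct answer at level $j$.

Take as transcript the computation tableau, with its outcome, queries and answers listed in fixed positions. Let $U$ be the product of the Boolean formula that checks the tableau and, for each query, a formula that checks the recorded answer against the test. This is an unscaled representation at level $j$. □

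For period $1$ the class is $\mathsf{PP}^{\Sigma^p_k}$, the one found for maximization in [14, Theorem 15]. For period $2$, nesting adds nothing. Indeed, the inclusions $\mathsf{NP}^K\subseteq\mathsf{BPP}^{\oplus\mathsf P^K}$ and $\oplus\mathsf P^{\mathsf{BPP}^K}\subseteq\mathsf{BPP}^{\oplus\mathsf P^K}$, with $\oplus\mathsf P^{\oplus\mathsf P}=\oplus\mathsf P$ (see [17]), give $\mathsf H^2_k\subseteq\mathsf{BPP}^{\oplus\mathsf P}$. Since $\mathsf{PP}^{\mathsf{BPP}^K}=\mathsf{PP}^K$ [12], the class is $\mathsf{PP}^{\oplus\mathsf P}$ for every $k\ge1$.

### 4.3. RBNs with separated combination functions

To handle evidence we must understand small values of $v=\mathbb Ef(S)$. Let $f$ be regular and not eventually zero. Let $\lambda$ be the largest of the rates that (R2) assigns to $f$, and put $h(s)=f(s)/\lambda^s$. After enlarging $\theta$,

$$h(s)=P_{s\bmod p}(s)+O(\theta^s),\tag{2}$$

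where the polynomials $P_0,\dots,P_{p-1}$ are not all zero. Since $h\ge0$, it is eventually bounded away from zero on some residue class. So there are constants $c\ge1$ and $\kappa>0$ such that every interval $\{s,\dots,s+c\}$ contains a point where $h\ge\kappa$.

We remove the exponential factor by tilting. Put

$$Z=\prod_y(1-q_y+\lambda q_y),\qquad q'_y=\frac{\lambda q_y}{1-q_y+\lambda q_y},$$

and let $\Pr'$ and $\mathbb E'$ refer to independent bits with means $q'_y$. For each outcome, $\lambda^S$ times its original probability equals $Z$ times its tilted probability. Therefore

$$v=Zu,\qquad\text{where }u=\mathbb E'h(S).\tag{3}$$

Tilting changes each of $q_y$ and $1-q_y$ by a factor between $\lambda$ and $1/\lambda$.

Let $D$ be any set of $c$ indices. Whatever the bits outside $D$ are, some setting of the bits in $D$ makes $h(S)\ge\kappa$. Hence

$$u\ \ge\ \kappa\lambda^c\prod_{y\in D}\min(q_y,1-q_y).\tag{4}$$

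**Theorem 13.** *Under Assumptions 6 and 7, if every response in the library is separated, then inference is $\mathsf{PP}^{\mathsf H^m_k}$-complete.*

**Proof.** Call a number *$\delta$-separated* if it lies in $\{0,1\}\cup[\delta,1-\delta]$. Let $f$ be separated and nonconstant. Its nonzero values are bounded below, and it is not eventually zero. Hence $\lambda=1$ and $u=v$. Decrease $\kappa$ so that it bounds all nonzero values of $f$ from below.

Suppose that all arguments are $\delta$-separated. If at least $c$ of them lie in $(0,1)$, then (4) gives $v\ge\kappa\delta^c$. Otherwise every possible value of $S$ has probability at least $\delta^c$, so $v=0$ or $v\ge\kappa\delta^c$. The same reasoning applies to $1-f$. Thus $v$ is $\delta^{O(1)}$-separated when $\delta\le1/2$. This also holds for constant responses.

By the coin reading, a tree with $l$ leaves that are $\delta$-separated has a $\delta^l$-separated value. Since $k$ is fixed, all formula values are $2^{-\mathrm{poly}}$-separated. Every interpretation therefore has probability zero or at least $2^{-\mathrm{poly}}$, and so $\mathbb P(E)\ge2^{-\mathrm{poly}}$.

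For membership, sample an interpretation as in Theorem 12. Accept with probability $1/2$ if $E$ fails, and with probability $(1+[Q]-\gamma)/2$ otherwise. Up to sampling error, the acceptance probability is

$$\tfrac12+\tfrac12\,\mathbb P(E)\bigl(\mathbb P(Q\mid E)-\gamma\bigr).$$

This is at least $2^{-\mathrm{poly}}$ away from $1/2$, so polynomial precision suffices. Hardness follows from Theorem 12. □

### 4.4. RBNs with fading combination functions

A fading function produces doubly exponentially small values, which additive approximation cannot see. We show that such values propagate in a limited way. Either additive information about the arguments determines $v$ to high relative precision, or $v$ is dominated by outcomes in which at most $c$ causes behave unexpectedly.

We keep the notation of Section 4.3. Choose bits $\beta_y$ such that $d_y=|q_y-\beta_y|\le2/3$, and say that $y$ *deviates* if $B_y\ne\beta_y$. Note that $d_y$ is either $q_y$ or $1-q_y$. If $D$ is the set of deviating indices, then $S$ equals

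$$s_D=\sum_y\beta_y+\sum_{y\in D}(1-2\beta_y).$$

Put $R=\prod_y(1-d_y)$. The outcomes with at most $c$ deviations contribute to $v$ the amount

$$v_0=R\sum_{|D|\le c}f(s_D)\prod_{y\in D}\frac{d_y}{1-d_y}.\tag{5}$$

**Lemma 14.** *Let $f$ be regular and not eventually zero. There is a constant $a$ such that, for all $\varepsilon\in(0,1)$, if $u\le(\varepsilon/N)^a$ then $R\ge e^{-2(c+1)}$ and $(1-\varepsilon)v\le v_0\le v$.*

**Proof.** We have $\min(q_y,1-q_y)\ge d_y/2$. So (4) gives $\prod_{y\in D}d_y\le\kappa'u$ whenever $|D|=c$, where $\kappa'=(2/\lambda)^c/\kappa$. Put $\eta=(\kappa'u)^{1/c}$. Then fewer than $c$ indices have $d_y>\eta$.

It follows that $\sum_yd_y\le c+N\eta$, which is at most $c+1$ if $a$ is large. Since $1-d\ge e^{-2d}$ on $[0,2/3]$, we obtain the bound on $R$.

It also follows that every set of $c+1$ indices contains one with $d_y\le\eta$. The product of the $d_y$ over such a set is thus at most $\eta\kappa'u$. By a union bound, the tilted probability of more than $c$ deviations is at most $(N/\lambda)^{c+1}\eta\kappa'u$. By (2), $h(s)\le N^{O(1)}$ for $s\le N$. Hence

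$$0\le v-v_0\le Z\cdot N^{O(1)}\eta u=N^{O(1)}\eta\,v.$$

This is at most $\varepsilon v$ if $a$ is large. □

**Lemma 15.** *Let $f$ be regular and not eventually zero, and suppose that $q_y$ has a $K$-sampler. The bits $\beta_y$ can be chosen so that they are decidable in $\Sigma_2^K$. Moreover, given $1^b$, an $\mathsf{FP}^{\mathsf{PP}^K}$ algorithm does one of the following:*

1. *it returns $v$ with relative error $2^{-b}$; or*
2. *it returns $\sum_y\beta_y$ exactly and $R$ with relative error $2^{-b}$, and in this case $v_0$ approximates $v$ with relative error $2^{-b}$.*

**Proof.** Apply (F2) to the sampler with error $1/16$. This gives bits with $\beta_y=1$ if $q_y>2/3$ and $\beta_y=0$ if $q_y<1/3$, so $d_y\le2/3$. By (F1), their sum is in $\mathsf{FP}^{\mathsf{PP}^K}$. We compute three more quantities in this class, to any polynomial number of bits, using Lemma 5(1) and (F1).

*The number $R$, additively.* The number $d_y$ has a $\Sigma_2^K$-sampler, and $R$ is the probability that no index deviates. Apply Lemma 10 with $T=1$.

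*The number $Z$, relatively.* It suffices to approximate additively

$$\ln Z=-\sum_{i\ge1}\frac{(1-\lambda)^i}{i}\sum_yq_y^i.$$

As $\lambda>0$, polynomially many values of $i$ suffice. The number $N^{-1}\sum_yq_y^i$ has a $K$-sampler: choose $y$ uniformly and sample $B_y$ independently $i$ times.

*The number $u$, additively.* To sample $q'_y$, draw $B_y$. Output $0$ if it is $0$; if it is $1$, output $1$ with probability $\lambda$ and otherwise start again. Each round stops with probability at least $\lambda$, so this gives a $K$-sampler. By (2), up to an error $O(\theta^T)$, the number $u$ is a linear combination of

$$\Pr{}'[S=s]\quad(s<T)\qquad\text{and}\qquad\mathbb E'\bigl((S/N)^i\,[S\equiv r\bmod p]\bigr).$$

Here $i$ is bounded by a constant, and the coefficients are polynomial-time computable numbers of size $N^{O(1)}$. The number $(S/N)^i$ is the conditional probability that $i$ independent uniform indices are all active. So Lemma 10 provides samplers for all these terms.

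Now put $\varepsilon=2^{-b-2}$ and $\tau=(\varepsilon/N)^a$. Compute $\tilde u$ within $\varepsilon\tau/4$ of $u$. If $\tilde u\ge\tau/2$, then $\tilde u$ has relative error at most $\varepsilon$, and (3) gives outcome 1. Otherwise $u<\tau$ and Lemma 14 applies. Then $R$ is bounded below by a constant, so its additive approximation gives outcome 2. □

The remaining lower bounds use Torán's observation that counting queries can be verified by guessing exact counts [18].

**Lemma 16.** *For a machine with an oracle in $\mathsf{PP}^K$, transcripts can be chosen so that $T_x=\{z:e(x,z)=0\}$ for a nonnegative function $e\in\mathsf{GapP}^K$. Moreover, for a power of two $M$ that depends only on $|x|$, each of $M+e$ and $M-e$ is the number of accepting paths of a machine with oracle $K$ and at least $M$ paths.*

**Proof.** The answer to each query is determined by the value of a $\#\mathsf P^K$ function. Let $z$ list an outcome, the nondeterministic choices, and a guessed value for each query, padded with zeros. Simulate the machine using the guesses. Let $e$ be the sum of the squared differences between guessed and true values, plus $1$ if $z$ is malformed or lists the wrong outcome. The zeros of $e$ correspond bijectively to the true paths.

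Write $e=e_1-e_2$, where $e_1$ and $e_2$ count the accepting paths of machines with exactly $M$ paths. Then $M+e=e_1+(M-e_2)$ and $M-e=(M-e_1)+e_2$. The terms in parentheses count rejecting paths. □

**Theorem 17.** *Under Assumptions 6 and 7, if the library contains a fading response and no forcing response, then inference is in $\mathsf P^{\mathsf C_2\mathsf P}$ and is $\mathsf C_2\mathsf P$-hard.*

**Proof.** For membership, call a function $v(x)\ge0$ a *PP-sum* if it is approximated with relative error $2^{-b}$ by $\sum_zt(x,1^b,z)$. Here $z$ ranges over strings of polynomial length, and $t$ is a floating-point number computed in $\mathsf{FP}^{\mathsf{PP}}$.

PP-sums are closed under exponential sums and polynomial products, by concatenating the summation indices. They are also closed under case distinctions decided in $\mathsf P^{\mathsf{PP}}$. By Lemma 5(3), every PP-sum is $\mathsf C_2\mathsf P$-computable.

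We claim that the value of every formula of level at most $j\le k$, and its complement, are PP-sums. By the coin reading, both are exponential sums of polynomial products of leaf values and their complements. So it suffices to treat a combination expression whose arguments satisfy the claim.

Constant responses are trivial. For any other response in the library, neither $f$ nor $1-f$ is eventually zero, and we treat the two in the same way. By Lemma 11, the arguments have a sampler with an oracle $K\in\mathsf H^m_k$. By (F1), the algorithm of Lemma 15 therefore runs in $\mathsf{FP}^{\mathsf{PP}}$.

In outcome 1 we are done. In outcome 2 we use (5). The factor $R$ is supplied by the algorithm. The bits $\beta_y$ and the integer $s_D$ are computable in $\mathsf{FP}^{\mathsf{PP}}$, so $f(s_D)$ is PP-computable by (R1). The number $1-d_y$ is at least $1/3$ and can be approximated additively, so its reciprocal is PP-computable. Finally, $d_y$ is $q_y$ or $1-q_y$, and is a PP-sum by induction. Thus (5) is a PP-sum, which proves the claim.

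The numbers $\mathbb P(Q\wedge E)$ and $\mathbb P(E)$ are exponential sums of polynomial products of formula values and their complements. They are therefore PP-sums, and their quotient is $\mathsf C_2\mathsf P$-computable.

For hardness, we represent every machine with a PP oracle at level $1$ and apply Lemma 9. Let $f$ be fading. Replacing $f$ by $1-f$ if necessary, we find a residue class $r$ modulo $p$ on which $f$ has arbitrarily small positive values. By (R2), on this class

$$f(s)\sim a_0\,s^d\rho^s$$

for some $a_0>0$, an integer $d\ge0$, and $\rho\in(0,1)$.

Take $e$ and $M$ from Lemma 16. By the Cook–Levin construction, some Boolean formula $\psi(x,z,w)$ is satisfied by exactly $M+e(x,z)$ strings $w$. Apply $\mathsf{comb}_f$ to $r$ ones and $pL$ copies of each $\psi(x,z,w)$. This gives

$$U(x,z)=f\bigl(r+pL(M+e(x,z))\bigr).$$

Replacing $\psi$ by $[w<M]$ gives $C=f(r+pLM)$. If $e=0$, then $U=C$. Once $L$ exceeds a constant, $C$ is positive and

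$$U/C\le2(1+e)^d\rho^{pLe}\le2\bigl(2^d\rho^{pL}\bigr)^e.$$

For a suitable $L=O(b)$, this is at most $2^{-b}$ for every $e\ge1$. □

### 4.5. RBNs with forcing combination functions

Formula (5) multiplies at most $c$ small arguments together. A forcing function can multiply exponentially many, and this lets each level of nesting perform a new count.

**Theorem 18.** *Under Assumptions 6 and 7, if the library contains a forcing response, then inference is in $\mathsf P^{\mathsf C_{k+1}\mathsf P}$ and is $\mathsf C_{k+1}\mathsf P$-hard.*

**Proof.** For membership, we show by induction that the values of formulas of level at most $j$, and their complements, are $\mathsf C_j\mathsf P$-computable. Write $\bar v=1-v$. A convex combination satisfies

$$v=v_1v_2+\bar v_1v_3,\qquad\bar v=v_1\bar v_2+\bar v_1\bar v_3,$$

so Lemma 5(2) handles the tree above the leaves.

Consider a combination expression whose arguments and their complements are $K$-computable, with $K\in\mathsf C_{j-1}\mathsf P$. The arguments then have a $K$-sampler. Let $f$ denote either the response or its complement.

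If $f$ is not eventually zero, run the algorithm of Lemma 15. In outcome 2, once $\sum_y\beta_y$ is known, each summand of (5) is $\Sigma_2^K$-computable. By Lemma 5(3) and (F1), the sum is $\mathsf{PP}^K$-computable.

If $f$ is eventually zero, we need $\Pr[S=s]$ only for $s$ up to a constant. The set $J=\{y:q_y=1\}$ is decidable in $\mathsf P^K$. The probability is zero if $|J|>s$, and otherwise

$$\Pr[S=s]=\prod_{y\notin J}(1-q_y)\ \cdot\sum_{\substack{D\cap J=\emptyset\\|D|=s-|J|}}\ \prod_{y\in D}\frac{q_y}{1-q_y}.$$

Both factors are $\mathsf{PP}^K$-computable by Lemma 5. This completes the induction. One more application of Lemma 5 sums over interpretations, and shows that $\mathbb P(Q\wedge E)$ and $\mathbb P(E)$ are $\mathsf C_{k+1}\mathsf P$-computable.

For hardness, let $f$ be forcing. Replacing it by $1-f$ if necessary, we have $f(t)>0$ for some $t$, and $f(s)=0$ for all $s>t$. Apply $\mathsf{comb}_f$ to $t$ ones and $L$ copies of each $1-G(w)$. Only the outcome in which none of the latter is active contributes, so the value is

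$$f(t)\prod_wG(w)^L.\tag{6}$$

We show by induction that every machine with an oracle in $\mathsf C_j\mathsf P$ is represented at level $j$. The case $j=0$ is the Cook–Levin construction. For $j\ge1$, take $e$ and $M$ from Lemma 16, with $K\in\mathsf C_{j-1}\mathsf P$. By induction, the machine with $M-e(x,z)$ accepting paths is represented at level $j-1$. Let $U'$ and $C'$ be its formulas, with transcripts $w$ of length $\ell'$ and error $2^{-b'}$. Using (6), define the level-$j$ formulas

$$U(x,z)=f(t)\prod_w\Bigl(\frac{C'+w_1U'(x,z,w)}2\Bigr)^{L},\qquad C=f(t)\prod_w\Bigl(\frac{C'+[w<M]\,C'}2\Bigr)^{L}.$$

Up to relative error $2^{-b'}$, the bracket in $U$ equals $C'$ for the $M-e$ accepting transcripts, and $C'/2$ for all other $w$. The bracket in $C$ equals $C'$ for exactly $M$ strings, and $C'/2$ for all others. Hence $C>0$ and

$$U/C=2^{-Le}(1+\delta),\qquad(1-2^{-b'})^{L2^{\ell'}}\le1+\delta\le(1+2^{-b'})^{L2^{\ell'}}.$$

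Take $L=b+1$ and $b'=\ell'+2b+2$, so that $|\delta|\le2^{-b}$. Then $U/C$ is within $2^{-b}$ of $[e=0]$. Each level increases the size polynomially, and $k$ is fixed. Lemma 9 completes the proof. □

## 5. On the functional complexity of inference

The classification is simplest when stated for the problem of computing digits.

**Corollary 19.** *Under Assumptions 6 and 7, consider computing $\mathbb P(Q\mid E)$ with additive error $2^{-b}$, where $b$ is in unary and $\mathbb P(E)>0$. Under polynomial-time Turing reductions, this problem is equivalent to:*

1. *$\mathsf{PP}$, if there is no evidence or every response is separated;*
2. *$\mathsf C_2\mathsf P$, if evidence is allowed, some response is fading and none is forcing;*
3. *$\mathsf C_{k+1}\mathsf P$, if evidence is allowed and some response is forcing.*

**Proof.** In the first case, Lemma 11, Lemma 5(1) and (F1) give additive approximations of $\mathbb P(Q\wedge E)$ and $\mathbb P(E)$ in $\mathsf{FP}^{\mathsf{PP}}$. These suffice because $\mathbb P(E)\ge2^{-\mathrm{poly}}$. In the other two cases, the membership proofs of Theorems 17 and 18 compute the quotient.

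Conversely, an approximation with error $2^{-b-1}$ decides inference at precision $b$. So the lower bounds follow from Theorems 12, 17 and 18. □

For $k\ge2$ the three cases are distinct unless the counting hierarchy collapses. In the last two cases the algorithm first searches for the order of magnitude of $\mathbb P(E)$, and only then counts. This is why those upper bounds involve Turing reductions; we do not claim many-one completeness there.

## 6. Conclusion

We have determined the cost of evidence for every fixed finite library of regular causal independence functions, not all constant, assuming a listed domain, bounded arity, a fixed nesting level and unary precision. The complexity of marginals depends on the library only through its period, and it never exceeds $\mathsf P^{\mathsf{PP}}$. The complexity of conditional probabilities depends on how the responses approach certainty. Evidence adds nothing for separated responses, one counting level for fading responses, and one counting level per level of nesting for forcing responses. The lower bounds need only a two-element domain and at most one observed atom.

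Our lower bounds also hold for the exact threshold problem of [14], but our upper bounds rely on the prescribed precision and do not address that problem. The classification does not cover responses that approach their limit more slowly than exponentially, such as $s/(s+1)$. Nor does it cover functions that are sensitive to inactive causes, such as the mean. It would be interesting to know whether natural functions of these kinds give evidence a cost other than the three found here.
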